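# The Price of a Single Pass in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of kernel ridge regression (KRR) can be matched up to a constant using a dictionary of $\tilde O(d)$ data points, where $d$ is the effective dimension. Calandriello, Lazaric and Valko showed how to build such a dictionary in one pass over a stream, or by merging along a tree. Fitting the regression then takes a second pass. We prove that removing this second pass has a polynomial cost. Let $\kappa$ be the largest eigenvalue of the kernel matrix divided by the regularization. Every single-pass or merge-tree algorithm that uses the kernel as a black box must keep $\Omega(d\sqrt\kappa)$ points to match the risk of KRR, even with unlimited computation and numerical memory. We give an algorithm that does so with $\tilde O(d\sqrt\kappa)$ points on any merge tree. On large balanced trees we determine the whole trade-off: keeping $m\ge\tilde\Omega(d)$ points multiplies the risk by $\tilde\Theta(1+d^2\kappa/m^2)$. We also show that approximating the kernel matrix itself takes $\tilde\Theta(d\kappa)$ points, and that in one pass a smoother target does not reduce the memory needed for the optimal learning rate.

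## 1 Introduction

Exact KRR on $n$ samples uses an $n\times n$ kernel matrix $K$, which is out of reach for large datasets. Nyström methods replace the dataset with a dictionary of a few points. Bach [3] bounded the number of uniformly sampled points that preserve the risk. Alaoui and Mahoney [2] showed that $\tilde O(d)$ points suffice when they are sampled by ridge leverage scores, and Rudi et al. [15] obtained optimal learning rates with dictionaries of this size. Musco and Musco [13] found such a dictionary with few kernel evaluations and several passes.

Calandriello et al. first gave an incremental method with a dictionary of size $\tilde O(d\kappa)$, where $\kappa=\|K\|/\gamma$ and $\gamma$ is the regularization [5]. They then removed the factor $\kappa$ with SQUEAK and DISQUEAK [6]. These algorithms keep $\tilde O(d)$ points, read each point once, and accept any kernel, any order of the data and any merge tree.

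The single pass in [6] produces the dictionary. The approximation of $K$ and the regression estimator in that paper also need the kernel between every data point and the *final* dictionary. Most points have been discarded by the time this dictionary is known, so they must be read again. Online learners avoid this by projecting onto a dictionary that changes over time [7, 12], but their guarantees are weaker. For their regret bounds, Jézéquel et al. [12] ask whether seeing the inputs sequentially is really harder than knowing them in advance.

In this paper we show that, for the statistical risk, the gap is real and polynomial.

First, every algorithm that reads the data once needs $\Omega(d\sqrt\kappa)$ points. For example, take a bounded kernel, constant noise, $\gamma=\sqrt n$ and $d=3$. Two passes give risk $O(1/n)$ with $O(\log n)$ points. One pass with $m$ points has worst-case risk $\Omega(n^{-3/4}/m)$.

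Second, on the balanced trees that give DISQUEAK its logarithmic depth, the lower bound on the risk ratio is squared. The proof uses a fourth-moment argument showing that bounded summaries lose information at a geometric rate along the tree.

Third, we give an algorithm that matches the memory threshold of the first bound and the whole trade-off of the second, up to logarithms. It fits a ridge regression on projected features and then corrects the fit with a small independent sample.

## 2 Background

This section fixes the notation and the model of computation.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. We set $\mathrm{tail}_k(C)=\sum_{j>k}\lambda_j(C)$. In inequalities, $c$ and $C$ denote positive absolute constants. The tilde in $\tilde O$ hides powers of $\log n$, and $L=\lceil\log_2n\rceil$.

**Kernel.** The points $x_1,\dots,x_n$ have feature vectors $\phi_i$. These are the columns of $\Phi$, and $K=\Phi^\top\Phi$. The ridge leverage scores and the effective dimension are
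$$\tau_i=\phi_i^\top(\Phi\Phi^\top+\gamma I)^{-1}\phi_i,\qquad d_{\rm eff}(\gamma)=\sum_i\tau_i=\operatorname{Tr}K(K+\gamma I)^{-1}.$$

**Regression.** The labels are $y=z+\xi$, where $z\in\mathbb R^n$ is fixed and $\xi\sim\mathcal N(0,\sigma^2I)$. Predictions $\tilde z$ have risk $\mathcal R=\frac1n\mathbb E\|\tilde z-z\|^2$, where the expectation also covers the algorithm's randomness. Exact KRR predicts $K(K+\gamma I)^{-1}y$. Its risk $\mathcal R_*$ satisfies
$$n\mathcal R_*=\gamma^2\|(K+\gamma I)^{-1}z\|^2+\sigma^2d_2,\qquad d_2=\operatorname{Tr}K^2(K+\gamma I)^{-2}\le d_{\rm eff}(\gamma).\tag{1}$$
We call $(K,z)$ a *$(d,\kappa)$-instance* if $d_{\rm eff}(\gamma)\le d$ and $\|K\|\le\kappa\gamma$. Throughout, $d\ge3$ is an integer and $\kappa\ge5$.

**Merge trees.** A merge tree is a full binary tree with leaves $1,\dots,n$. A single pass over a stream corresponds to the tree that adds one leaf at a time.

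**Definition 1.** An *algorithm with budget $m$* processes a merge tree from the leaves to the root.

- Leaf $i$ receives $x_i$ and $y_i$. Every other node receives the outputs of its two children.
- A node can examine the points it receives only by evaluating the kernel among them.
- A node outputs at most $m$ of these points, together with a numerical message of any length.
- The prediction $\tilde z_i$ is any function of $i$, the root's message, $K_{ii}$, and the kernel values between $x_i$ and the points output by the root.

All nodes know the tree and the parameters $n,d,\kappa,\gamma,\sigma$, and they share a random seed.

The model allows an algorithm to remember every label and every kernel value it has seen. The predictor need not be a kernel expansion. SQUEAK and DISQUEAK access the data in this way, and we use their guarantee as our baseline.

**Proposition 1** ([6, Thms. 1–2, Lem. 5 and Cor. 1] with $\varepsilon=1/2$; the risk bound is from [2]). *Let $\gamma>1$. On any merge tree, with probability at least $1-\delta$, DISQUEAK keeps $O(d_{\rm eff}(\gamma)\log(n/\delta))$ points per node and returns a dictionary with the following property. The regularized Nyström matrix $\tilde K$, computed from the dictionary in a second pass, satisfies $0\preceq K-\tilde K\preceq2\gamma I$, and KRR with $\tilde K$ has risk at most $9\mathcal R_*$.*

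## 3 Sequential Lower Bound

We first describe what the second pass provides. Suppose that the early points form clusters, and that each point deviates slightly from the center of its cluster. Later, many copies of a point $v$ arrive, and the target function has a large component along $v$. Since $v$ is correlated with the small deviations, it contributes to the early labels.

To fit the level of a cluster, one must subtract the average of this contribution over the cluster. That average involves kernel values between $v$ and discarded points. The next lemma shows that the labels cannot make up for them. Its instances have $D$ clusters, each made of $M$ groups of identical points.

**Lemma 1.** *Let $D,M\ge1$ be integers with $N=DM\le n/3$. Put*
$$\mu=128N\sigma^2,\qquad E=\frac{ND\sigma^2}{m+D},$$
*and let $\mu\le\Lambda\le\Lambda_*$. For every merge tree and every algorithm with budget $m$, there is an instance with $n\mathcal R\ge E/96$ such that:*

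1. *$\lambda_1(K)\le3\Lambda_*$, $\ \lambda_2(K)\le2\Lambda$, $\ \lambda_{D+2}(K)\le\mu$, and $\operatorname{rank}K=N+1$;*
2. *$K_{ii}\le6(D\Lambda+N\mu+\Lambda_*)/n$ for all $i$;*
3. *$z\in\operatorname{range}K$, and $\|K^{-r}z\|\le2\Lambda_*^{1/2-r}+6\sqrt E\,\Lambda^{-r}$ for all $r\in[1/2,1]$.*

Negative powers of $K$ are taken on its range. The third property says that the target is smooth, so exact KRR has little bias. Balancing that bias against the variance gives our first result.

**Theorem 1.** *Let $\gamma,\sigma>0$ and $n\ge2d\sqrt\kappa$. For every merge tree, including the sequential one, and every algorithm with budget $m$, there is a $(d,\kappa)$-instance on which*
$$\mathcal R\ \ge\ c\,\frac{d\sqrt\kappa}{m+d}\ \mathcal R_*.$$

For large $\kappa$, a constant risk ratio therefore requires $m=\Omega(d\sqrt\kappa)$. When $\kappa$ is of order $(n/d)^2$, this is a constant fraction of the dataset.

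**Proof sketch.** We put a Gaussian prior on the correlations between $v$ and the groups, with a hidden shift for each cluster. The labels carry no information about the shifts, and each retained group gives one noisy observation of one shift. A typical cluster retains $O(m/D)$ of its $M$ groups, so its level is estimated with about $N/m$ times the variance that KRR incurs. We can take $M\approx\sqrt\kappa$ before the bias of KRR dominates its variance. The proof is in Appendix B.

## 4 Distributed Lower Bound

A sequential algorithm can hold a point and average the labels of all its later copies. This is much harder on a balanced tree, because two siblings cannot agree on which points to hold. We now turn this into a stronger bound.

Give each point an independent uniform *color* $(j_i,g_i)\in[D]\times[M]$, consisting of a cluster and a group within it. Suppose that the kernel between two points depends only on whether their clusters agree and whether their colors agree. For a node $w$, define the centered label sum of each color by
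$$T^w_{j,g}=\sum_{i\text{ below }w}y_i\,\mathbb 1\{j_i=j\}\big(\mathbb 1\{g_i=g\}-1/M\big).$$
The *view* $\mathcal V_w$ consists of all labels and kernel values available in the subtree of $w$, together with the colors of the points that $w$ outputs.

**Lemma 2.** *Let the labels be independent standard Gaussians, independent of the colors. Run a deterministic algorithm with budget $m\le DM/96$ on a complete binary tree with $2^\ell$ leaves and root $w$. Then, for all signs $\theta_1,\dots,\theta_D$,*
$$\mathbb E\Big(\mathbb E\Big[\sum_j\theta_jT^w_{j,1}\ \Big|\ \mathcal V_w\Big]\Big)^2\le D\,(3/2)^\ell.$$

The variance of the sum grows as $2^\ell$. The fraction of it that the algorithm can explain thus decays geometrically, although its messages are unbounded. A weak signal carried by one color per cluster becomes undetectable.

**Theorem 2.** *Let $\gamma,\sigma>0$, and let $n\ge C(d\kappa)^7$ be a power of two. For every algorithm with budget $m$ on the complete binary tree, there is a $(d,\kappa)$-instance on which*
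$$\mathcal R\ \ge\ c\Big(\frac{d\sqrt\kappa}{m+d}\Big)^2\mathcal R_*.$$

With the $\tilde O(d)$ points that DISQUEAK keeps, every estimator can therefore lose a factor $\tilde\Omega(\kappa)$.

**Proof sketch.** The vector $\mathbb E[T^w\mid\mathcal V_w]$ is concentrated on $O(m)$ colors, so its coordinates have heavy tails. Each coordinate is also a conditional expectation of a sum of two independent variables, one from each child. If most of the variance survived each merge, the coordinates would become nearly Gaussian. Comparing second and fourth moments makes this conflict quantitative and gives Lemma 2. A likelihood-ratio expansion then gives Theorem 2. The proofs are in Appendix C.

## 5 A Matching Algorithm

The algorithm maintains two summaries. The first replaces each $\phi_i$ with a *sketched feature* $a_i$ in the span of a few retained points. The second is a leverage score sample, used to estimate the error caused by this replacement.

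The points below a node are partitioned into *blocks* whose sizes are distinct powers of two, as in the logarithmic method [4, 1]. A block $V$ has a dictionary $X_V$, a matrix whose columns are rescaled feature vectors from $V$. The block stores $\sum_{i\in V}a_ia_i^\top$ and $\sum_{i\in V}y_ia_i$ in the coordinates of its dictionary. Individual vectors $a_i$ are stored only for sampled points.

> **Algorithm 1: Project-and-Correct** (parameters $\gamma,d,k,q,\Delta$)
>
> **At leaf $i$.** Create the block $\{i\}$ with $X_{\{i\}}=a_i=\phi_i$. Put $x_i$ in the sample, with $\pi_i=1$ and an independent uniform $U_i\in[0,1]$.
>
> **At an internal node $w$.**
> 1. Take the union of the children's blocks and the union of their samples.
> 2. While two blocks $V',V''$ have equal size, replace them with $V=V'\cup V''$. Set $X_V=\text{Reduce}([X_{V'},X_{V''}])$, and project every $a_i$, $i\in V$, onto the span of $X_V$.
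> 3. Let $\Sigma_w=\sum_{i\text{ below }w}a_ia_i^\top$. For each sampled $i$, set $\pi_i\leftarrow\min\{\pi_i,\ q\,\phi_i^\top(\Sigma_w+\gamma I)^{-1}\phi_i\}$, and drop $i$ if $U_i>\pi_i$.
> 4. If more than $12qd+\log_2(2nq)$ sampled points remain, declare *overflow*. The sample is then emptied at $w$ and at all its ancestors.
>
> **After processing the root.** Replace each $a_i$ with $h(\Sigma_{\rm root})a_i$, where $h(\lambda)=(1-2\sqrt{\Delta/\lambda})_+$ and $h(0)=0$. With $\tilde G=\sum_ia_ia_i^\top+\gamma I$, compute
> $$f_0=\tilde G^{-1}\sum_iy_ia_i,\qquad \tilde f=f_0-\tilde G^{-1}\sum_{i\text{ sampled}}\frac{(\phi_i-a_i)^\top f_0}{\pi_i}\,\phi_i.\tag{2}$$
> Predict $\tilde z_i=\phi_i^\top\tilde f$.

The subroutine Reduce, given in Appendix D, returns $O(k\log^3n)$ rescaled columns. It is a form of the ridge leverage score sampling of Cohen et al. [10]. Step 3 follows the Shrink step of SQUEAK. Here, however, the scores come from a separate summary, which makes the sampling decisions conditionally independent.

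Every step is linear algebra in the span of the points a node has received, so it can be carried out with kernel evaluations. For budget $m$, messages contain $O(m^2)$ numbers and a merge takes expected time polynomial in $m$.

**Lemma 3.** *Algorithm 1 has budget $O(k\log^4n+qd)$. At every node $w$, the matrices $\Phi_w$ and $A_w$ of true and sketched features below $w$ satisfy, before the final application of $h$,*
$$\|\Phi_w-A_w\|^2\le L\,\mathrm{tail}_k(K)/k.$$

**Lemma 4.** *Suppose that $d_{\rm eff}(\gamma)\le d$, $q\ge1$, $\Delta>0$, and $L\,\mathrm{tail}_k(K)/k\le\Delta\le\gamma/81$. Let $\eta=\sqrt{\Delta/\gamma}+q^{-1/2}$ and $f_\gamma=\Phi(K+\gamma I)^{-1}z$. Then*
$$\sqrt{n\mathcal R}\le(1+C\eta)\sqrt{n\mathcal R_*}+C\eta\sqrt\Delta\,\|f_\gamma\|.$$

The factor $\eta$ in the last term comes from the correction in (2), which is a one-step debiasing with an inverse-probability estimate of the bias. Without it, the same analysis would require $\tilde O(d\kappa)$ points.

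**Theorem 3.** *Let $q\ge81$ be an integer, and run Algorithm 1 with $\Delta=\gamma/q$ and $k=2Ldq$. On every merge tree and every $(d,\kappa)$-instance, it has budget $O(dq\log^5n)$ and*
$$\mathcal R\le\Big(1+\frac C{\sqrt q}+\frac{C\sqrt\kappa}q\Big)^2\mathcal R_*.$$
*In particular, for $0<\varepsilon\le1$, a budget of $\tilde O(d\sqrt\kappa/\varepsilon+d/\varepsilon^2)$ gives $\mathcal R\le(1+\varepsilon)\mathcal R_*$.*

The theorem makes no assumption on the target $z$. In terms of the budget, the risk ratio is $\tilde O(1+d^2\kappa/m^2)$ for all $m\ge Cd\log^5n$, which matches Theorem 2.

## 6 Applications

We now apply the same tools to two related guarantees. The proofs are in Appendix E.

**Kernel matrix approximation.** Proposition 1 approximates $K$ to error $2\gamma$. Without a second pass, the approximation must be a function of the root's message.

**Theorem 4.** *Let $n\ge6(m+d)$. For every merge tree and every algorithm with budget $m$ whose root outputs a matrix $\tilde K$, there is a $(d,\kappa)$-instance with*
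$$\mathbb E\|K-\tilde K\|\ge\frac\gamma6\sqrt{\frac{d\kappa}{m+d}}.$$
*Conversely, for every integer $q\ge1$, a budget of $O(dq\log^5n)$ suffices for $\|K-\tilde K\|\le3\gamma\sqrt{\kappa/q}$.*

For $n$ large enough, error $O(\gamma)$ thus takes $\tilde\Theta(d\kappa)$ points. The factor $\kappa$ that SQUEAK removed from the dictionary size of [5] returns in full when the matrix itself is required in one pass.

**Learning rates.** Fix $b>1$ and $r\in[1/2,1]$. Consider the fixed-design form of the standard capacity and source conditions [8]:
$$\sigma=1,\qquad K_{ii}\le1,\qquad \lambda_j(K)\le nj^{-b},\qquad z=(K/n)^r\beta\ \text{ with }\ \|\beta\|\le10\sqrt n.\tag{3}$$
Let $d_*=n^{1/(2rb+1)}$ and $m_*=n^{1/(b+1)}$. KRR attains the usual optimal rate $d_*/n=n^{-2rb/(2rb+1)}$. By Proposition 1, two passes attain it with $\tilde O(d_*)$ points, a number that decreases as the target gets smoother.

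**Corollary 1.** *On every merge tree, the following hold for large $n$, with constants depending only on $b$.*

1. *If $d_*\le m\le m_*$, every algorithm with budget $m$ has risk $\Omega\big((nm/m_*)^{-2rb/(2rb+1)}\big)$ on some instance satisfying (3).*
2. *Algorithm 1 attains risk $O(n^{-2rb/(2rb+1)})$ on all such instances with budget $O(m_*\log^5n)$.*

The budget needed for the optimal rate in one pass is therefore $\tilde\Theta(n^{1/(b+1)})$ for every $r$. For $b=2$ and $r=1$, it is $n^{1/3}$, against $n^{1/5}$ with two passes.

## 7 Discussion

Table 1 compares the guarantees with and without a second pass.

| Goal | With a second pass [6] | Without a second pass |
|---|---|---|
| Accurate dictionary | $\tilde O(d)$ | $\tilde O(d)$ [6] |
| Risk $O(\mathcal R_*)$ | $\tilde O(d)$ | $\tilde\Theta(d\sqrt\kappa)$ |
| Spectral error $O(\gamma)$ for $K$ | $\tilde O(d)$ | $\tilde\Theta(d\kappa)$ |
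| Optimal rate under (3) | $\tilde O(n^{1/(2rb+1)})$ | $\tilde\Theta(n^{1/(b+1)})$ |

*Table 1: Number of retained points, for large $\kappa$ and $n$.*

Cesa-Bianchi et al. [9] and Fernandez et al. [11] proved lower bounds for black-box kernel methods. They count kernel evaluations and allow random access, so their bounds do not distinguish one pass from two. Quan and Lin [14] proved a tight memory bound for one-pass nonparametric regression with random inputs. At the optimal rate, it has the order of the effective dimension. Our bounds are polynomially larger than the effective dimension. The hidden signal in Theorem 2 resembles the hide-and-seek problem of Shamir [16], which limits the number of bits communicated. Our argument has to allow unlimited messages.

Our lower bounds rely on two features of the setting of [6]. One is that the data may be ordered or partitioned arbitrarily. With identically distributed data, averaging local estimators can already be rate-optimal [18]. The other is that the kernel is a black box. We make no claim about algorithms that sketch explicit coordinates or use random features of a known kernel.

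**Future developments.** On the sequential tree we have located the memory threshold. Below it, the best risk ratio is only known to lie between $d\sqrt\kappa/m$ and its square, up to logarithms. We have not optimized the logarithms in Theorem 3 or the requirement on $n$ in Theorem 2. The question of [12] concerns regret, and our results do not settle it.

## A Preliminaries

**Trees.** Every merge tree with $n\ge2$ leaves has a node with between $n/3$ and $2n/3$ leaves below it. To find one, descend from the root to the larger child until at most $2n/3$ leaves remain.

**Algorithms.** In the lower bounds we may assume that each node evaluates every available kernel value and forwards every number it has seen. The algorithm is then a function of these numbers and the seed. We extend it arbitrarily, within its budget, to numbers that do not come from a valid instance. Rescaling the labels does not change $\mathcal R/\mathcal R_*$, so we may choose $\sigma$ when proving Theorems 1 and 2.

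**Effective dimension.** For $C\succeq0$, $\mathrm{tail}_k(C)$ is the minimum of $\operatorname{Tr}(I-Q)C$ over orthogonal projectors $Q$ of rank at most $k$. We have
$$d_{\rm eff}(\gamma)\le k+\mathrm{tail}_k(K)/\gamma,\qquad\quad \mathrm{tail}_k(K)\le2\gamma\, d_{\rm eff}(\gamma)\ \text{ if }k\ge2d_{\rm eff}(\gamma).\tag{4}$$
The first bound is immediate. For the second, at most $2d_{\rm eff}(\gamma)$ eigenvalues exceed $\gamma$, and each other eigenvalue satisfies $\lambda\le2\gamma\lambda/(\lambda+\gamma)$.

**Perturbation.** Write $\|f\|_G^2=f^\top Gf$. Let $G=\Phi\Phi^\top+\gamma I$ and $\tilde G=AA^\top+\gamma I$, where $\|\Phi-A\|\le\delta\sqrt\gamma$. The triangle inequality gives $|\|f\|_G-\|f\|_{\tilde G}|\le\delta\sqrt\gamma\|f\|$. Both norms are at least $\sqrt\gamma\|f\|$, so
$$(1+\delta)^{-2}G\preceq\tilde G\preceq(1+\delta)^2G.\tag{5}$$

**Concentration.** Let $Z_1,\dots,Z_s$ be i.i.d. matrices of dimension at most $n$, with $0\preceq Z_t\preceq3kI$ and $\mathbb EZ_t\preceq I$. For $\epsilon\le1$, the matrix Bernstein inequality [17, Thm. 6.1.1] gives
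$$\mathbb P\Big(\Big\|\frac1s\sum_tZ_t-\mathbb EZ_1\Big\|>\epsilon\Big)\le2n\,e^{-s\epsilon^2/(8k)}.\tag{6}$$
We also use the Chernoff bound $\mathbb P(S\ge t)\le2^{-t}$, valid when $S$ is a sum of independent indicators and $t\ge6\,\mathbb ES$.

## B Hidden Shifts (Proof of Lemma 1 and Thm. 1)

**Step 1 (the instances).** Choose a node $w$ with between $n/3$ and $2n/3$ leaves. Let $t=\lfloor n/(3N)\rfloor\ge n/(6N)$, and let $t'\ge n/3$ be the number of leaves outside $w$. Index the groups by $p=(j,g)\in[D]\times[M]$, and take orthonormal vectors $u_j$, $e_p$ and $e_0$.

Put $\rho=D/(m+D)$, so that $E=N\rho\sigma^2$. Draw independent $\zeta_p\sim\mathcal N(0,1)$ and $\theta_j\sim\mathcal N(0,\rho)$. Set
$$\nu_p=\sigma(\zeta_p+\theta_j)/\sqrt\mu,\qquad v=\sum_p\nu_pe_p+\sqrt{1-\|\nu\|^2}\,e_0.$$
Place the data as follows.

- Below $w$, group $p=(j,g)$ occupies $t$ fixed leaves, with $\phi_i=t^{-1/2}(\sqrt{\Lambda/M}\,u_j+\sqrt\mu\,e_p)$ and $z_i=\sigma\zeta_p/\sqrt t$.
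- The remaining leaves below $w$ have $\phi_i=0$ and $z_i=0$.
- Every leaf outside $w$ has $\phi_i=\sqrt{\Lambda_*/t'}\,v$ and $z_i=\sqrt{\Lambda_*/t'}$.

Call $(\zeta,\theta)$ *good* if $\|\zeta\|^2+M\|\theta\|^2/\rho\le16N$. The left side has mean $2N$, so this holds with probability at least $7/8$. Good parameters satisfy $\|\nu\|^2\le32N\sigma^2/\mu=1/4$, so $v$ is well defined.

The only kernel values that depend on the parameters are the values $\sqrt{\mu\Lambda_*/(tt')}\,\nu_p$ between a group and an outside point. We run the algorithm on these numbers whether or not the parameters are good.

**Step 2 (properties of good instances).** Property 2 follows from the bounds on $t$ and $t'$. For the others, use as an orthonormal system the normalized indicators of the $N$ groups and of the outside leaves. The matrix $K$ vanishes on the orthogonal complement of this system. Within it,
$$K=\begin{pmatrix}K_0&\sqrt{\mu\Lambda_*}\,\nu\\ \sqrt{\mu\Lambda_*}\,\nu^\top&\Lambda_*\end{pmatrix},\qquad K_0=\Lambda\Pi+\mu I,\qquad z=\begin{pmatrix}\sigma\zeta\\ \sqrt{\Lambda_*}\end{pmatrix}.$$
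Here $\Pi$ is the rank-$D$ projector onto vectors that are constant on each cluster.

The Schur complement $K_0-\mu\nu\nu^\top$ is positive definite, so the rank is $N+1$. We have $\|K\|\le\|K_0\|+\Lambda_*\le3\Lambda_*$, and $\lambda_{j+1}(K)\le\lambda_j(K_0)$ by interlacing. This proves Property 1.

Define $x\in\mathbb R^N$ by $x_{j,g}=\sigma\theta_j$. Then $\Pi x=x$, $\|x\|\le4\sqrt E$, and
$$z=K\,(0,\Lambda_*^{-1/2})-(x,0).\tag{7}$$
Write $K^{-1}(x,0)=(\alpha,\alpha_*)$. The two block equations give
$$\alpha_*=-\sqrt{\mu/\Lambda_*}\,\nu^\top\alpha,\qquad\alpha=K_0^{-1}x+\mu K_0^{-1}\nu\nu^\top\alpha.$$
Hence $|\alpha_*|\le\|\alpha\|/2$ and $\|\alpha\|\le\|x\|/\Lambda+\|\alpha\|/4$. It follows that $\|K^{-1}(x,0)\|\le\frac32\|x\|/\Lambda$. By Hölder's inequality in an eigenbasis of $K$,
$$\|K^{-r}(x,0)\|\le\|x\|^{1-r}\|K^{-1}(x,0)\|^r\le6\sqrt E\,\Lambda^{-r}.$$
The first term of (7) contributes at most $(3\Lambda_*)^{1-r}\Lambda_*^{-1/2}\le2\Lambda_*^{1/2-r}$ to $\|K^{-r}z\|$. This proves Property 3.

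**Step 3 (the posterior).** Let $H$ be the set of groups represented in the output of $w$, and let $m_j$ count those in cluster $j$. The kernel below $w$ is fixed, so $H$ is a function of the seed and the labels. Since $\sum_jm_j\le m$, at least half of the clusters have $m_j\le2m/D$.

Condition on the seed and all labels. The variables $\zeta_p$ and $\theta_j$ remain independent Gaussians. Each $\zeta_p$ now has variance $1/2$, and each $\theta_j$ still has variance $\rho$.

Let $i$ belong to group $p=(j,g)$. The only further information on which $\tilde z_i$ depends is $\nu_{p'}$ for $p'\in H\cup\{p\}$. Within cluster $j$, these are at most $m_j+1$ observations of $\theta_j$ with independent Gaussian errors of variance $1/2$. After conditioning on them too, $\theta_j$ is Gaussian with variance at least $(1/\rho+2m_j+2)^{-1}$. This is at least $\rho/5$ when $m_j\le2m/D$.

Since $\zeta_p+\theta_j$ is known, $\zeta_p$ is Gaussian with the same conditional variance. A Gaussian lies at least $2/3$ of a standard deviation from any fixed number with probability at least $1/2$. So, for $i$ uniform among the $Nt$ grouped points,
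$$\mathbb P\Big((\tilde z_i-z_i)^2\ge\frac{\rho\sigma^2}{12t}\Big)\ge\frac14.$$
This event and goodness hold together with probability at least $1/8$. Therefore $\mathbb E[\|\tilde z-z\|^2\,\mathbb 1\{\text{good}\}]\ge E/96$, and some good instance has $n\mathcal R\ge E/96$. This proves Lemma 1. ∎

**Step 4 (proof of Theorem 1).** Take
$$D=\lfloor d/3\rfloor,\qquad M=\lceil\sqrt\kappa\rceil,\qquad \Lambda=\Lambda_*=\kappa\gamma/3,\qquad\sigma^2=\frac{\gamma}{128DM^2}.$$
Then $\mu=\gamma/M\le\Lambda$ and $N\le n/3$. Property 1 gives $\|K\|\le\kappa\gamma$ and $d_{\rm eff}(\gamma)\le D+1+N\mu/\gamma=2D+1\le d$.

Since $E\le\mu/128$, Property 3 gives $\|K^{-1}z\|\le3\Lambda^{-1/2}$. By (1) and $M^2\le4\kappa$,
$$n\mathcal R_*\le27\gamma/\kappa+3D\sigma^2\le CD\sigma^2.$$
Thus $\mathcal R/\mathcal R_*\ge cN/(m+D)$, which is the claimed bound. ∎

The example in the introduction is the case $d=3$, $\gamma=\sqrt n$, $\kappa=\sqrt n/6$. There $\sigma=\Theta(1)$, and Property 2 gives $K_{ii}\le1$ for large $n$.

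## C Information Loss on Balanced Trees (Proof of Lemma 2 and Thm. 2)

### C.1 Proof of Lemma 2

Let $N=DM$. For any node $w$, let $\omega^w=\mathbb E[T^w\mid\mathcal V_w]\in\mathbb R^N$, and let $H_w$ be the set of colors in the output of $w$. Each coordinate of $\omega^w$ has mean zero, and $\sum_g\omega^w_{j,g}=0$ for every $j$.

**Step 1 (symmetry).** Consider a permutation of the colors that maps clusters to clusters. Applying it to all points preserves the distribution and changes no label or kernel value. It therefore leaves the indices of the retained points unchanged, and it permutes the coordinates of $T^w$ and $\omega^w$. This has three consequences.

- All colors $p$ have the same moments $\mu_2(w)=\mathbb E(\omega^w_p)^2$ and $\mu_4(w)=\mathbb E(\omega_p^w)^4$. Also, $\mathbb P(p\in H_w)\le m/N$.
- Two colors that lie in the same cluster and outside $H_w$ have equal coordinates in $\omega^w$, because exchanging them leaves the view unchanged.
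- For $j\ne j'$, the value of $\mathbb E\,\omega^w_{j,1}\omega^w_{j',g}$ does not depend on $g$. Its sum over $g$ is zero, so it is zero.

By the last point, the quantity in the lemma equals $D\mu_2(w)$.

**Step 2 (sparsity).** Fix a cluster. Let $\omega\in\mathbb R^M$ be its part of $\omega^w$, and let $H$ be its set of retained colors. We claim that
$$\|\omega\|_2^2\le2\sqrt{|H|}\,\|\omega\|_4^2.$$
If $|H|>M/2$, this follows from Cauchy–Schwarz. Otherwise, since the coordinates outside $H$ are equal and all coordinates sum to zero,
$$\sum_{g\notin H}\omega_g^2=\frac{(\sum_{g\in H}\omega_g)^2}{M-|H|}\le\sum_{g\in H}\omega_g^2\le\sqrt{|H|}\,\|\omega\|_4^2,$$
and the claim follows again.

Summing over clusters and using Cauchy–Schwarz gives $\|\omega^w\|_2^2\le2\sqrt m\,\|\omega^w\|_4^2$. Taking expectations gives $N\mu_2(w)\le2\sqrt{mN\mu_4(w)}$. Hence
$$\mu_2(w)^2\le\frac{4m}N\,\mu_4(w)\le\frac{\mu_4(w)}{24}.\tag{8}$$

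**Step 3 (recursion).** Let $w'$ and $w''$ be the children of $w$. The kernel values available at $w$ are determined by the colors of the points it receives. So $\mathcal V_w$ is a function of $(\mathcal V_{w'},\mathcal V_{w''})$. The two subtrees are independent, which gives
$$\omega^w=\mathbb E[\omega^{w'}+\omega^{w''}\mid\mathcal V_w].$$
By Jensen's inequality, independence and (8),
$$\mu_4(w)\le\mu_4(w')+\mu_4(w'')+6\mu_2(w')\mu_2(w'')\le\tfrac98\big(\mu_4(w')+\mu_4(w'')\big).$$
At a leaf, $\mu_4\le3$. At height $\ell$ we get $\mu_4\le3(9/4)^\ell$, and (8) gives $\mu_2\le(3/2)^\ell$. ∎

### C.2 Proof of Theorem 2

**Step 1 (the instances).** Put
$$n_1=\frac n2,\qquad D=\lfloor d/3\rfloor,\qquad M=\Big\lceil\frac{96(m+d)}D\Big\rceil,\qquad\Lambda=\frac{\kappa\gamma}5,\qquad\sigma^2=\frac\gamma{\kappa D}.$$
Take orthonormal vectors $u_j$ and $e_{j,g}$, and independent uniform signs $\theta_j$. Define
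$$v=\frac1{\sqrt D}\sum_j\theta_je_{j,1},\qquad u=\frac1M\sqrt{\frac\gamma{D\Lambda}}\sum_j\theta_ju_j.$$
Each leaf in the left half of the tree gets an independent uniform color $(j_i,g_i)$ and the feature
$$\phi_i=\sqrt{D/n_1}\,\big(\sqrt\Lambda\,u_{j_i}+\sqrt\gamma\,e_{j_i,g_i}\big).$$
Each leaf in the right half has $\phi_i=\sqrt{\Lambda/n_1}\,v$. The target is $z=\Phi^\top(v-u)$. It equals $\sqrt{\Lambda/n_1}$ on the right half. On the left half,
$$z_i=\sqrt{\gamma/n_1}\ \theta_{j_i}\big(\mathbb 1\{g_i=1\}-1/M\big).\tag{9}$$

Call the coloring *balanced* if every cluster has at most $2n_1/D$ points. By Chebyshev's inequality, this fails with probability at most $D^2/n_1\le0.01$. In a balanced coloring, the clusters span orthogonal subspaces and each contributes trace at most $4\Lambda$. The right half contributes $\Lambda vv^\top$. Hence $\|K\|\le5\Lambda=\kappa\gamma$.

The trace of $\Phi\Phi^\top$ on the orthogonal complement of $u_1,\dots,u_D,v$ is at most $D\gamma$. By (4), $d_{\rm eff}(\gamma)\le2D+1\le d$.

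We have $v=\Phi\alpha$ for a vector $\alpha$ supported on the right half with $\|\alpha\|=\Lambda^{-1/2}$. Therefore
$$\gamma\|(K+\gamma I)^{-1}z\|\le\gamma\|\alpha\|+\sqrt\gamma\,\|u\|\le2\gamma/\sqrt\Lambda.$$
By (1), $n\mathcal R_*\le23\gamma/\kappa$.

**Step 2 (the signal is undetectable).** Fix the seed and $\theta$. Let $\mathbb P$ be the law of the colors and labels. Let $\mathbb Q$ be the same law with the left labels replaced by pure noise. Measure labels in units of $\sigma$. The signal (9) then has amplitude $\epsilon=\sqrt{\kappa D/n_1}$.

Let $n_0$ be the smallest power of two that is at least $(200\kappa D^2)^{5/2}$, and put $t_0=\epsilon^2n_0$. Then $\kappa Dt_0=O(\kappa^{9/2}D^7/n)$. If the constant in the theorem is large enough, $n_0\le n_1$ and $\kappa Dt_0\le1/300$.

Split the left half into subtrees with $n_0$ leaves. They are independent under both laws. For the subtree rooted at $w$, the likelihood ratio of its colors and labels is
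$$\mathcal L=e^{Y-t/2},\qquad Y=\epsilon\sum_j\theta_jT^w_{j,1}.$$
Here $t\le t_0$ depends only on the colors, and under $\mathbb Q$, given the colors, $Y\sim\mathcal N(0,t)$. A Gaussian computation gives
$$\mathbb E_{\mathbb Q}[(\mathcal L-1-Y)^2\mid\text{colors}]=e^t-1-t\le t_0^2.$$
The Kullback–Leibler divergence between the two laws of $\mathcal V_w$ is at most their $\chi^2$ divergence. By Lemma 2 and $\log_2(3/2)<3/5$, the latter is
$$\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbb Q}[\mathcal L-1\mid\mathcal V_w]\big)^2\le2\epsilon^2Dn_0^{3/5}+2t_0^2.$$

Fix a left index $i$. Let $\mathcal W_i$ consist of all colors and labels in the subtree containing $i$, the views of the other subtrees, and the right labels. Given $\theta$, it determines $\tilde z_i$ and the color of $i$. The fully revealed subtree contributes at most $t_0/2$ to the divergence, and the right labels contribute nothing. The total divergence for $\mathcal W_i$ is thus at most
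$$2\kappa D^2n_0^{-2/5}+2\kappa Dt_0+t_0/2\le0.02.$$
By Pinsker's inequality, the two laws of $\mathcal W_i$ are within $0.1$ in total variation.

**Step 3 (the error).** Now let $\theta$ be random, and define
$$\mathcal E_i=\{g_i\ne1,\ \theta_{j_i}\tilde z_i\ge0\}.$$
By (9), this event implies $(\tilde z_i-z_i)^2\ge\gamma/(n_1M^2)$.

Let $H$ be the set of colors output by the left child of the root. Under $\mathbb Q$, the colors and labels are independent of $\theta$. If $g_i\ne1$ and $(j_i,1)\notin H$, flipping $\theta_{j_i}$ changes no number on which $\tilde z_i$ depends. In that case $\mathcal E_i$ has conditional probability at least $1/2$.

Using balance and the symmetry established in C.1,
$$\frac1{n_1}\sum_i\mathbb Q\big((j_i,1)\in H\big)\le\frac2D\sum_j\mathbb Q\big((j,1)\in H\big)+0.01\le\frac1{48}+0.01.$$
Also $\mathbb Q(g_i=1)=1/M\le1/288$. The average of $\mathbb Q(\mathcal E_i)$ over the left indices is therefore at least $0.48$.

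By Step 2, the average of $\mathbb P(\mathcal E_i\cap\{\text{balanced}\})$ is at least $0.48-0.1-0.01>1/3$. This holds for every seed. Hence some balanced coloring and some $\theta$ give $n\mathcal R\ge\gamma/(3M^2)$. For that instance, $\mathcal R/\mathcal R_*\ge\kappa/(69M^2)$, which is the claimed bound. ∎

## D Analysis of Algorithm 1 (Proof of Lemmas 3 and 4 and Thm. 3)

We work in the finite-dimensional span of the features.

### D.1 The subroutine Reduce

Let $\epsilon=1/(5L)$ and $s=\lceil16k\epsilon^{-2}\log(8n)\rceil$. Given $X$ with columns $\chi_j$, put $C=XX^\top$ and $\gamma_X=\mathrm{tail}_k(C)/k$. Let $Q$ project onto $k$ leading eigenvectors of $C$, or onto the whole space if its dimension is smaller. Reduce returns a matrix $X'$ of at most $s$ rescaled columns such that $Y=X'X'^\top-C$ satisfies
$$-\epsilon(C+\gamma_XI)\preceq Y\preceq\epsilon(C+\gamma_XI),\qquad\operatorname{Tr}(I-Q)Y\le\epsilon k\gamma_X.\tag{10}$$

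If $X=0$, it returns no columns. Otherwise it draws $s$ independent columns with probabilities $p_j$ proportional to
$$\chi_j^\top(C+\gamma_XI)^+\chi_j+\|(I-Q)\chi_j\|^2/\gamma_X,$$
omitting the second term when $\gamma_X=0$. It scales each drawn column by $(sp_j)^{-1/2}$ and repeats the draw until (10) holds.

The scores sum to at most $3k$. Applying (6) to the columns normalized by $(C+\gamma_XI)^{-1/2}$ on the range of $C$, the first condition fails with probability at most $1/4$. The variable $\operatorname{Tr}(I-Q)Y$ has mean zero and variance at most $3(k\gamma_X)^2/s$. By Chebyshev's inequality, the second condition fails with probability at most $1/4$. The expected number of attempts is therefore at most two.

### D.2 Proof of Lemma 3

A node has at most $L+1$ blocks with at most $s$ points each, and its sample is capped. This gives the budget.

Let $Q_*$ be a projector attaining $\mathrm{tail}_k(\Phi\Phi^\top)$. For a block $V$, put $T_V=\sum_{i\in V}\|(I-Q_*)\phi_i\|^2$. This quantity is additive over disjoint blocks, and its total over the dataset is $\mathrm{tail}_k(K)$.

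**Step 1 (tails stay small).** This step is the projection-cost argument used in [10]. Consider one call to Reduce, and let $\tau=\operatorname{Tr}(I-Q_*)C\ge k\gamma_X$. Let $Q'$ project onto the sum of the ranges of $Q$ and $Q_*$. Then
$$I-Q_*=(I-Q)-(Q'-Q)+(Q'-Q_*).$$
The operators $Q'-Q\preceq I-Q$ and $Q'-Q_*\preceq I-Q_*$ are projectors of rank at most $k$. By (10), the three terms contribute at most $\epsilon\tau$, $2\epsilon\tau$ and $2\epsilon\tau$ to $\operatorname{Tr}(I-Q_*)Y$. Their sum is $\tau/L$.

By induction, a block $V$ of size $2^\ell$ satisfies $\operatorname{Tr}(I-Q_*)X_VX_V^\top\le(1+1/L)^\ell T_V$. In particular, the call that creates $V$ has $\gamma_X\le3T_V/k$.

**Step 2 (one projection).** The first condition in (10) gives $C\preceq(1-\epsilon)^{-1}(X'X'^\top+\epsilon\gamma_XI)$. By induction,
$$\Phi_V\Phi_V^\top\preceq(1-\epsilon)^{-\ell}\Big(X_VX_V^\top+\frac{3\ell\epsilon\, T_V}kI\Big).$$
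Let $P_V$ project onto the span of $X_V$. Since $\ell\epsilon\le1/5$, we obtain $\|(I-P_V)\Phi_V\|^2\le T_V/k$.

**Step 3 (repeated projections).** If $V$ is formed from $V'$ and $V''$, its residual $R_V=\Phi_V-A_V$ is
$$R_V=(I-P_V)\Phi_V+P_V[R_{V'},R_{V''}].$$
The two terms have orthogonal ranges, so $\|R_V\|^2\le T_V/k+\|R_{V'}\|^2+\|R_{V''}\|^2$. By induction, $\|R_V\|^2\le\ell T_V/k$. Summing over the blocks of a node proves the lemma. ∎

### D.3 Proof of Lemma 4

Condition on all the dictionaries. They are independent of the labels and of the $U_i$. Let $A$ be the matrix of sketched features after the application of $h$. Put $R=\Phi-A$ and $\delta=3\sqrt{\Delta/\gamma}\le1/3$.

Applying $h$ lowers each singular value by $2\sqrt\Delta$, stopping at zero. Writing $s_j$ for singular values, Lemma 3 and Weyl's inequality give
$$\|R\|\le\delta\sqrt\gamma,\qquad s_j(A)\le\big(s_j(\Phi)-\sqrt\Delta\big)_+.\tag{11}$$
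Together with (5), this yields
$$\|\tilde G^{-1/2}A\|\le1,\qquad\|\tilde G^{-1/2}R\|\le\delta,\qquad\|\tilde G^{-1/2}\Phi\|\le1+\delta\le\sqrt2.\tag{12}$$
We compare $\tilde f$ with the estimator that uses the exact correction,
$$\bar f=f_0-\tilde G^{-1}\Phi R^\top f_0.$$
Both $f_0$ and $\bar f$ are linear in $y$.

**Step 1 (sampling error).** First ignore overflow. The successive values of $\pi_i$ are determined by the dictionaries and by $\phi_i$, so they are defined even for dropped points. At each node, the sample is $\{i:U_i\le\pi_i\}$, and these events are independent.

By Lemma 3 and (5), the score used at a node is within a factor 2 of the leverage score of $x_i$ among the points below that node. These local scores are at least $\tau_i$. Their sum is at most $d$, by eigenvalue interlacing. Hence the final probabilities satisfy $\pi_i\ge\min\{1,q\tau_i/2\}$, and every sample has expected size at most $2qd$. By the Chernoff bound and a union bound over the nodes, overflow has probability at most $1/q$.

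For fixed $y$, the estimator that ignores overflow has mean $\bar f$. Let $r_i$ be the columns of $R$. Since $\phi_i^\top\tilde G^{-1}\phi_i\le2\tau_i$, its variance in the $\tilde G$-norm is
$$\sum_{i:\,\phi_i\ne0}\Big(\frac1{\pi_i}-1\Big)\,\phi_i^\top\tilde G^{-1}\phi_i\,(r_i^\top f_0)^2\le\frac4q\|R^\top f_0\|^2.$$
After an overflow the algorithm returns $f_0$, and $\|f_0-\bar f\|_{\tilde G}^2\le2\|R^\top f_0\|^2$. Combining the two cases and using (12),
$$\mathbb E_U\|\Phi^\top(\tilde f-\bar f)\|^2\le\frac{12}q\|R^\top f_0\|^2.\tag{13}$$

**Step 2 (signal).** Take $y=z$. Let $\alpha=(K+\gamma I)^{-1}z$, so that $f_\gamma=\Phi\alpha$ and $z=\Phi^\top f_\gamma+\gamma\alpha$. Put $B=\gamma\|\alpha\|$ and $F=\sqrt\gamma\|f_\gamma\|$. By (1), $n\mathcal R_*=B^2+\sigma^2d_2$.

Substituting $z$ into $\tilde Gf_0=Az$ gives
$$\tilde G(f_0-f_\gamma)=AR^\top f_\gamma-\gamma R\alpha.$$
By (11) and (12), $\|f_0-f_\gamma\|_{\tilde G}\le\delta(F+B)$. It follows that
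$$\|R^\top f_0\|\le2\delta F+\delta B.\tag{14}$$
The correction cancels the leading term:
$$\tilde G(\bar f-f_\gamma)=-RR^\top f_\gamma-\gamma R\alpha-\Phi R^\top(f_0-f_\gamma).$$
Hence
$$\|\bar f-f_\gamma\|_{\tilde G}\le\delta^2F+\delta B+(1+\delta)\delta^2(F+B)\le3\delta^2F+2\delta B.$$
Since $\|\Phi^\top f_\gamma-z\|=B$, we conclude that
$$\|\Phi^\top\bar f-z\|\le(1+3\delta)B+5\delta^2F.\tag{15}$$

**Step 3 (noise).** Take $y=\xi$. Let $\varphi_j=\lambda_j(K)/(\lambda_j(K)+\gamma)$, so that $d_2=\sum_j\varphi_j^2$. The map from $\xi$ to $\Phi^\top\bar f$ is
$$\big(\Phi^\top\tilde G^{-1/2}\big)\big(I-\tilde G^{-1/2}\Phi R^\top\tilde G^{-1/2}\big)\big(\tilde G^{-1/2}A\big).$$
The first factor has Schatten 4-norm at most $(1+\delta)d_2^{1/4}$, by (5). The last has Schatten 4-norm at most $d_2^{1/4}$, by (11). The middle factor has operator norm at most $(1+\delta)^2$. Hölder's inequality for Schatten norms gives
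$$\mathbb E\|\Phi^\top\bar f\|^2\le(1+\delta)^6\sigma^2d_2.\tag{16}$$
By (11), $s_j(A)>0$ implies $\lambda_j(K)\ge\Delta$, and then $\varphi_j\ge\delta^2/18$. Therefore
$$\mathbb E\|R^\top f_0\|^2\le\sigma^2\delta^2\|\tilde G^{-1/2}A\|_F^2\le\sigma^2\delta^2\sum_{j:\,s_j(A)>0}\varphi_j\le18\sigma^2d_2.\tag{17}$$

**Step 4 (conclusion).** Now let $y=z+\xi$. By linearity, the signal and noise contributions to each second moment add. Equations (15) and (16) give
$$\big(\mathbb E\|\Phi^\top\bar f-z\|^2\big)^{1/2}\le(1+\delta)^3\sqrt{n\mathcal R_*}+5\delta^2F.$$
Equations (13), (14) and (17) give
$$\big(\mathbb E\|\Phi^\top(\tilde f-\bar f)\|^2\big)^{1/2}\le Cq^{-1/2}\big(\sqrt{n\mathcal R_*}+\delta F\big).$$
Add the two bounds and use $\delta F=3\sqrt\Delta\|f_\gamma\|$. The result holds for every outcome of the dictionaries, which proves the lemma. ∎

### D.4 Proof of Theorem 3

By (4), $L\,\mathrm{tail}_k(K)/k\le\gamma/q=\Delta$. Lemma 4 thus applies with $\eta=2/\sqrt q$. In the notation of Step 2,
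$$\gamma\|f_\gamma\|^2=\gamma\,\alpha^\top K\alpha\le\kappa B^2\le\kappa\,n\mathcal R_*.$$
So $\eta\sqrt\Delta\|f_\gamma\|\le(2\sqrt\kappa/q)\sqrt{n\mathcal R_*}$, which gives the risk bound. The budget follows from Lemma 3. ∎

## E Applications

**Proof of Theorem 4.** Let $N=2(m+d)$ and $\mu=\gamma d/(2N)$. Choose a node $w$ with between $n/3$ and $2n/3$ leaves. Below it, place the orthogonal features $\sqrt\mu\,e_1,\dots,\sqrt\mu\,e_N$, and fill the other leaves with zero vectors.

Draw a uniform $J\in[N]$ and a uniform sign $\theta$. Give each of the $t'$ leaves outside $w$ the feature $\theta\sqrt{\kappa\gamma/(2t')}\,e_J$, and let $z=0$. Then $\|K\|=\kappa\gamma/2+\mu\le\kappa\gamma$ and $d_{\rm eff}(\gamma)\le1+d/2\le d$.

The output of $w$ is independent of $(J,\theta)$, so it omits the $J$th point with probability at least $1/2$. In that case $\tilde K$ does not depend on $\theta$. The two possible kernel matrices are at distance $2\sqrt{\mu\kappa\gamma/2}$ in operator norm. Hence
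$$\mathbb E\|K-\tilde K\|\ge\frac12\sqrt{\frac{\mu\kappa\gamma}2}\ge\frac\gamma6\sqrt{\frac{d\kappa}{m+d}},$$
and some fixed $(J,\theta)$ attains this bound.

For the converse, maintain the blocks of Algorithm 1 with $k=2Ldq$, and keep the coordinates of every $a_i$ in the message. Output $\tilde K=A^\top A$ without applying $h$. By Lemma 3 and (4), $R=\Phi-A$ satisfies $\|R\|^2\le\gamma/q$. Therefore
$$\|K-\tilde K\|\le2\|\Phi\|\|R\|+\|R\|^2\le3\gamma\sqrt{\kappa/q}.\qquad∎$$

**Proof of Corollary 1.** For the lower bound, let $c_1>0$ be small enough in terms of $b$. Apply Lemma 1 with $\sigma=1$ and
$$D=\Big\lfloor c_1\Big(\frac{nm}{m_*}\Big)^{\frac1{2rb+1}}\Big\rfloor,\qquad M=\Big\lfloor\frac{c_1m_*}D\Big\rfloor,\qquad\Lambda=\frac n{18(D+1)^b},\qquad\Lambda_*=\frac n{18}.$$
For large $n$, we have $1\le D\le c_1d_*\le m$ and $c_1m_*/2\le N\le c_1m_*\le n/3$. Since $m_*^{b+1}=n$ and $c_1$ is small,
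$$\mu=128N\le\frac n{18(N+1)^b}\le\Lambda.$$
Properties 1 and 2 now give $\lambda_j(K)\le nj^{-b}$ and $K_{ii}\le1$.

Next, $E\le ND/m$ implies $E(D+1)^{2rb}/n\le4^bc_1$. By Property 3, the vector $\beta=n^rK^{-r}z$ satisfies
$$\|\beta\|/\sqrt n\le2\sqrt{18}+108\sqrt{4^bc_1}\le10.$$
The instance therefore satisfies (3). Its risk is at least $ND/(192nm)$, which has the claimed order.

For the upper bound, take $\gamma=nd_*^{-b}$. Condition (3) gives
$$d_{\rm eff}(\gamma)\le\sum_j\min\{1,(d_*/j)^b\}=O(d_*),\qquad\gamma^2\|(K+\gamma I)^{-1}z\|^2\le(\gamma/n)^{2r}\|\beta\|^2=O(d_*).$$
Thus $n\mathcal R_*=O(d_*)$. Condition (3) also gives $\|f_\gamma\|\le\|K^{-1/2}z\|\le10$.

Run Algorithm 1 with $d=O(d_*)$, $\Delta=m_*/81$, $q=m_*/d_*$ and $k=\lceil C_1Lm_*\rceil$. If $C_1$ is large enough in terms of $b$, then
$$L\,\mathrm{tail}_k(K)/k\le Lnk^{-b}/(b-1)\le\Delta.$$
Moreover, $\Delta/\gamma=(d_*/m_*)^b/81\le1/(81q)$. Lemma 4 applies with $\eta^2\le4d_*/m_*$ and gives $n\mathcal R=O(d_*)$. By Lemma 3, the budget is $O(m_*\log^5n)$. ∎
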